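# Alias-free sampling of all bandlimited spectra under an inter-sample spacing constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampling scheme is alias-free in the sense of Shapiro and Silverman if the covariance sequence of the sampled values determines the spectrum, with no record of the sampling times. When successive samples must be at least $d$ apart, no scheme is alias-free for all spectra, while a renewal scheme is known to be alias-free for the band $[-1.1\pi/d,1.1\pi/d]$. We show that the constraint puts no limit on the bandwidth. Uniform sampling at spacing $d$, with a rare random pause permitted after every third sample, is alias-free for all bandlimited spectra at once. The number three is minimal: no scheme that alternates between two spacing laws with exponential moments has this property. No longer cycle has it either, if one of its laws is continuous. A scheme with dependent spacings achieves it with all spacings in $[d,d+\epsilon]$. Both constructions lead to consistent estimators of the spectral distribution.

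## I. Introduction

Random sampling was proposed by Shapiro and Silverman [1] as a remedy for aliasing. In their formulation, developed further by Beutler [2], the spectrum of a stationary process is to be recovered from the covariance sequence of its samples. The sampling times need not be recorded. Masry [3] later introduced a less demanding notion, in which these times are available.

Srivastava and Sengupta [4] examined both notions under the constraint that successive samples are at least $d$ apart. They proved that neither can then hold for the class of all spectra. For bandlimited spectra, their results under the two notions are far apart. In Masry's sense, many renewal schemes are alias-free for every finite band, and an estimator for this setting was given in [5]. In the sense of Shapiro and Silverman, they exhibited a renewal scheme that exceeds the Nyquist band $[-\pi/d,\pi/d]$ by ten percent.

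This suggests that a slow sampler must record its sampling times in order to identify wide spectra. However, the positive results of [4] concern only independent and identically distributed spacings. We ask whether a sampler with some memory can dispense with the record, and how much memory it needs. It turns out that the sampler only has to count to three.

Section II gives the set-up. In Section III, we present two schemes that are alias-free for all bandlimited spectra, and show that certain simpler schemes cannot be. Section IV deals with estimation, and Section V contains concluding remarks. All proofs are in the appendix.

## II. Alias-free Sampling without Time Stamps

Let $X$ be a real, zero mean, mean square continuous and wide sense stationary process. Its covariance function is $C(t)=\int e^{i\lambda t}\Phi(d\lambda)$, where the spectrum $\Phi$ is a finite even measure. We make the following assumptions about the sampling times $\tau=\{t_n\}$.

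**Assumption A1.** The sequence $\tau$ and the process $X$ are independent.

**Assumption A2.** The spacings $t_{n+1}-t_n$ form a strictly stationary sequence.

**Assumption A3.** Every spacing is at least $d$, where $d>0$ is fixed.

Let $\varphi_n$ be the characteristic function of $t_n-t_0$. The covariance sequence $R$ of the samples is given by
$$r(n)=E[X(t_{m+n})X(t_m)]=\int\varphi_n\,d\Phi,\qquad n\ge0 .$$

**Definition 1** ([1], [2]). A scheme is *alias-free* for a class of spectra if the map $\Phi\mapsto R$ is one-to-one on that class.

Let $\mathbb S_B$ be the class of spectra supported on $[-B,B]$, and let $\mathbb S_*=\bigcup_{B<\infty}\mathbb S_B$. By the Jordan decomposition, a scheme is alias-free for $\mathbb S_*$ if and only if $\nu=0$ is the only compactly supported, even, finite signed measure satisfying
$$\int\varphi_n\,d\nu=0,\qquad n=0,1,2,\ldots.\tag{II.1}$$

The following schemes have the simplest kind of memory.

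**Definition 2.** Let $F_1,\dots,F_k$ be laws on $[d,\infty)$. A *$k$-cyclic scheme* draws its spacings independently from these laws in cyclic order, the position in the cycle at index $0$ being uniformly distributed.

Such a scheme satisfies A2 and A3, and $k=1$ gives renewal sampling. Writing $G=\varphi_k$, we have
$$\varphi_{km+r}=G^m\varphi_r,\qquad m\ge0,\quad 0\le r<k.\tag{II.2}$$
In contrast with periodic nonuniform sampling, as used for instance in [6], the position of a sample within the cycle is not available to the observer.

## III. Sampling of Bandlimited Spectra under the Constraint

### A. Cyclic schemes

Our main result is the following.

**Theorem 1.** *Fix $0<p\le1/8$. Let $\Delta$ be zero with probability $1-p$, and otherwise have the gamma distribution with shape $2$ and scale $3d$. The 3-cyclic scheme with spacings $d,\ d,\ d+\Delta$ is alias-free for $\mathbb S_*$.*

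The scheme does not depend on the band. Its mean spacing $(1+2p)d$ can be arbitrarily close to $d$. By Theorem 1 of [4], the class $\mathbb S_*$ cannot be replaced by the class of all spectra.

As in [1], [2] and [4], the proof uses the curve traced by a characteristic function, here $G$. We study the Cauchy transform of an annihilating measure on this curve, a classical device in polynomial approximation (see, e.g., [8]). The pause is chosen so that, after a short initial arc, the curve spirals *outward*. The highest frequency $\lambda_0$ at which two spectra differ can then be masked by only two things: the frequency $-\lambda_0$, and the initial arc. The three residue classes in (II.2) supply enough equations to separate these three contributions.

The next theorem shows that two residue classes are not enough.

**Theorem 2.** *No 2-cyclic scheme whose laws have a finite exponential moment is alias-free for $\mathbb S_*$.*

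The two laws may coincide. Thus, among laws with exponential moments, three is the shortest cycle that is alias-free for $\mathbb S_*$.

All three laws in Theorem 1 have an atom. This feature is also necessary, and here no moment condition is needed.

**Theorem 3.** *For any $k$, a $k$-cyclic scheme in which at least one law has no atoms is not alias-free for $\mathbb S_*$.*

### B. Nearly uniform schemes

With a richer memory, one can avoid both the atoms and the occasional long pauses.

**Theorem 4.** *For every $\epsilon>0$, there is a scheme satisfying A1–A3 that is alias-free for $\mathbb S_*$, and whose spacings form an ergodic sequence with an absolutely continuous marginal law on $[d,d+\epsilon]$.*

This scheme adds a small modulated jitter to a renewal process. Modulating the sampling clock in order to tell frequency zones apart is also the idea behind the Nyquist folding receiver [7]. In our scheme, the realized modulation is hidden from the observer.

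## IV. Estimation of a Bandlimited Spectrum

It is pointed out in [3] and [4] that the plug-in estimator associated with Definition 1 has not been proved consistent. For the spectral distribution, a minimum distance estimator avoids this difficulty. Given $N$ sampled values, put
$$\hat r_N(n)=\frac1N\sum_{m=1}^{N-n}X(t_m)X(t_{m+n}),$$
with empty sums equal to zero. Let $\hat\Phi_N$ minimize
$$\sum_{n\ge1}2^{-n}\Big|\int\varphi_n\,d\Psi-\hat r_N(n)\Big|\tag{IV.1}$$
over all $\Psi\in\mathbb S_B$ of total mass $\hat r_N(0)$. A minimizer exists by weak compactness.

**Theorem 5.** *Let $B$ be any finite number, and let $X$ be Gaussian with a nonzero spectral density supported on $[-B,B]$. Under the scheme of Theorem 1 or Theorem 4, the distribution function of $\hat\Phi_N$ converges uniformly to that of $\Phi$, almost surely.*

## V. Concluding remarks

A minimum spacing does not restrict the bandwidth that can be identified from the covariance sequence. The contrast between the two notions of alias-free sampling found in [4] for bandlimited spectra disappears once the sampler may count to three.

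These results concern identification and consistency. The proofs rest on analytic continuation, so we expect the inversion to be badly conditioned for wide bands, and we claim no rate of convergence. The aliased pairs in Theorems 2 and 3 are spectral measures, which we have not shown to possess densities. We do not know whether the moment condition in Theorem 2 can be dropped.

## Appendix

For a finite measure $\sigma$ on the plane, write $\hat\sigma(w)=\int(w-\xi)^{-1}\sigma(d\xi)$.

**Lemma 1.** *Let $W$ be an open disc, and let $\sigma$ be carried by a relatively closed set $\Lambda\subset W$ of zero area, with $W\setminus\Lambda$ connected. If $\hat\sigma$ agrees on a segment in $W\setminus\Lambda$ with a function analytic in $W$, then $\sigma=0$.*

**Proof.** The two functions agree throughout $W\setminus\Lambda$, hence almost everywhere in $W$. Therefore $\pi\sigma=\bar\partial\hat\sigma=0$ in $W$, in the sense of distributions. ∎

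**Proof of Theorem 1.** Rescale time so that $d=1$. For $\operatorname{Im}z\ge0$, put
$$x=e^{iz},\qquad q(z)=1-p+p(1-3iz)^{-2},\qquad G(z)=x^3q(z),$$
$$\mathbf a(z)=(1,\,3\varphi_1(z),\,3\varphi_2(z))=\big(1,\ 2x+G/x^2,\ x^2+2G/x\big).$$
These functions are analytic across the real axis.

*Step 1: the curve.* In the closed upper half-plane, $|q-1|\le1/4$ and $|q'|\le3/4$. Hence the logarithm $\psi(z)=3iz+\operatorname{Log}q(z)$ of $G$ satisfies
$$|\psi'-3i|\le1.\tag{A.1}$$
In particular $G'\ne0$, and $\arg G$ is strictly increasing on the real line. For real $\lambda$ and $s=(1+9\lambda^2)^{-1}$,
$$|G(\lambda)|^2=(1-p)^2-2p(1-p)s+p(4-3p)s^2 .$$
Thus $|G|$ is strictly increasing on $[\lambda_*,\infty)$, where $9\lambda_*^2=(3-2p)/(1-p)\le4$. By (A.1), $|\operatorname{Im}\psi|\le8/3<\pi$ on $[-\lambda_*,\lambda_*]$.

*Step 2: linear independence.* We need two facts.

(a) *If $z\ne z'$ lie in the closed upper half-plane and $G(z)=G(z')$, then $\mathbf a(z)$ and $\mathbf a(z')$ are independent.*

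Otherwise the two vectors are equal, since both have first entry $1$. Now $3\varphi_1$, $3\varphi_2$ and $G$ are the elementary symmetric functions of $x,x,xq$. This multiset therefore agrees at $z$ and $z'$, and so do $x$ and $q$. But $q$ is one-to-one, because $\operatorname{Re}(1-3iz)>0$.

(b) *If $\lambda,y>0$ and $G(\lambda)=G(iy)=w$, then $\mathbf a(\lambda)$, $\mathbf a(-\lambda)$ and $\mathbf a(iy)$ are independent.*

Put $x_1=e^{i\lambda}$, $x_2=\bar x_1$ and $x_3=t=e^{-y}$. These numbers are distinct, by (a). Multiplying the vectors by $x_j^2$ gives the rows $(x_j^2,\,2x_j^3+w,\,x_j^4+2wx_j)$. Expanding by linearity in the columns, their determinant is
$$\prod_{i<j}(x_j-x_i)\cdot\Big[2(x_1x_2x_3+w)^2-w\prod_{i<j}(x_i+x_j)\Big].$$
Here $x_1x_2x_3=t$, and $\prod_{i<j}(x_i+x_j)=2\cos\lambda\,|x_1+t|^2\le2(1+t)^2$. So the bracket is at least
$$2(t+w)^2-2w(1+t)^2=2(1-w)(t^2-w).$$
This is positive, since $0<w=t^3q(iy)<t^2<1$.

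*Step 3: reaching the highest frequency.* Suppose that $\nu\ne0$ satisfies (II.1), and let $\lambda_0=\max\operatorname{supp}\nu$. The case $n=0$ of (II.1) shows that $\lambda_0>0$. Define
$$\mathbf h(w)=\int\frac{\mathbf a(\lambda)}{w-G(\lambda)}\,\nu(d\lambda).$$
By (II.1) and (II.2), $\mathbf h$ vanishes for $|w|>1$. Hence it vanishes on the unbounded component of the complement of $G([-\lambda_0,\lambda_0])$.

Let $w_0=G(\lambda_0)$, and consider the ray $\mathcal R=\{tw_0:t\ge1\}$. By Step 1, any $\mu\in(-\lambda_0,\lambda_0)$ with $G(\mu)\in\mathcal R$ satisfies $|\mu|<\lambda_*$, and there is at most one such $\mu$.

Suppose that $\mu$ exists, and put $w_1=G(\mu)$. By (A.1), the solution of $\dot z=-1/\psi'(z)$ started at $\mu$ exists for all positive times and has increasing imaginary part. Along it, $G$ moves radially towards $0$. This yields an analytic inverse $z_0(w)$ of $G$ near the segment $[w_0,w_1]$, with $z_0(w_1)=\mu$. We have $\operatorname{Im}z_0(w_0)>0$ unless $w_0=w_1$.

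We claim that

$(*)$ *for $w\in\mathcal R\setminus\{w_0\}$ close to $w_0$, the vector $\mathbf h(w)$ is zero or a multiple of $\mathbf a(z_0(w))$.*

If there is no $\mu$, or if $w_1=w_0$, then $\mathbf h=0$ on $\mathcal R\setminus\{w_0\}$. Otherwise, consider the cross product
$$\mathbf a(z_0(w))\times\mathbf h(w)=\int\frac{\mathbf a(z_0(w))\times\mathbf a(\lambda)}{w-G(\lambda)}\,\nu(d\lambda).$$
For $\lambda$ near $\mu$ we have $z_0(G(\lambda))=\lambda$, so the singularity of the integrand is removable. The integral is therefore analytic along $(w_0,w_1]$ and slightly beyond $w_1$. It vanishes beyond $w_1$, and hence on all of $(w_0,w_1]$. This proves $(*)$.

*Step 4: removing the highest frequency.* List the following points:

- the point $\lambda_0$;
- the point $-\lambda_0$, if $w_0$ is real;
- the point $z_0(w_0)$, if $\mu$ exists.

They are distinct solutions of $G=w_0$, and they include every solution in $[-\lambda_0,\lambda_0]$. Their vectors $\mathbf a$ are independent. For two points, this is (a). If there are three points, then $G(\mu)$ is real, so $\mu=0$ by Step 1. Then $z_0(w_0)=iy$ with $y>0$, and (b) applies.

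On a neighbourhood of a small closed disc $\overline W$ centred at $w_0$, take the inverse branches of $G$ through the listed points. Let $z_1$ be the branch through $\lambda_0$. By independence, there is an analytic vector $\boldsymbol\ell(w)$ such that $\boldsymbol\ell(w)\cdot\mathbf a(z_1(w))=1$, while the corresponding product is $0$ on the other branches. For $G(\lambda)\in W$, write
$$\frac{\boldsymbol\ell(w)\cdot\mathbf a(\lambda)}{w-G(\lambda)}
=\frac{\boldsymbol\ell(w)-\boldsymbol\ell(G(\lambda))}{w-G(\lambda)}\cdot\mathbf a(\lambda)
+\frac{\boldsymbol\ell(G(\lambda))\cdot\mathbf a(\lambda)}{w-G(\lambda)} .$$
It follows that $\boldsymbol\ell\cdot\mathbf h-\hat\sigma$ extends analytically to $W$, where $\sigma$ is the image under $G$ of the restriction of $\nu$ to $z_1(W)$.

Since $\nu$ has no mass beyond $\lambda_0$, the measure $\sigma$ is carried by a smooth slit running from the boundary of $W$ to its centre. By $(*)$, $\boldsymbol\ell\cdot\mathbf h=0$ on a segment of $\mathcal R$ disjoint from this slit. Lemma 1 gives $\sigma=0$, which contradicts $\lambda_0\in\operatorname{supp}\nu$. ∎

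**Preliminaries for Theorems 2 and 3.** Fix a $k$-cyclic scheme. By (II.2), the real span $\mathcal U$ of the $\varphi_n$ consists of the functions
$$u=\sum_{r<k}P_r(G)\varphi_r,$$
where the $P_r$ are real polynomials. These functions are analytic in the upper half-plane $\mathbb H$ and continuous on its closure, and $u(-\bar z)=\overline{u(z)}$. The letter $c$ denotes constants that do not depend on $u$.

Let $m_r$ be the least point in the support of the law of $t_r-t_0$. Then $0=m_0<m_1<\dots<m_k=:L$. Exponential tilting concentrates this law at $m_r$, so that
$$\varphi_r(z+iy)/\varphi_r(iy)\to e^{im_rz}\quad\text{as }y\to\infty,\tag{A.2}$$
locally uniformly in $z\in\mathbb C$. Note also that $|G(z)|\le G(i\operatorname{Im}z)$. For large $Y$, put
$$\rho=e^LG(iY),\qquad K_0=\{|\operatorname{Re}z|\le2\pi(k+1)/L,\ \ Y-2\le\operatorname{Im}z\le Y-\tfrac12\}.$$

**Lemma 2.** *For each sufficiently large $Y$, we have $|u(z)|\le c\max_{K_0}|u|$ whenever $u\in\mathcal U$, $\operatorname{Im}z\ge0$ and $|G(z)|\le\rho$.*

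**Proof.** Let $w=\rho e^{i\theta}$, with $0\le\theta\le2\pi$. By (A.2) and Rouché's theorem, the equation $G=w$ has solutions
$$z_j=(\theta+2\pi j)/L+i(Y-1)+o(1),\qquad0\le j<k,$$
uniformly in $\theta$. They lie in $K_0$. The matrix $(\varphi_r(z_j)/\varphi_r(iY))_{j,r<k}$ tends to the matrix with entries $e^{m_r(1+i\theta/L)}e^{2\pi ijm_r/L}$. Up to column factors, this is a Vandermonde matrix with distinct nodes.

Solving for $P_r(w)$ gives $|P_r|\le c\max_{K_0}|u|$ on the circle $|w|=\rho$, and hence inside it. Finally, $|\varphi_r|\le1$. ∎

Let $D\subset\mathbb H$ be a Jordan domain, symmetric about the imaginary axis, with $\partial D\cap\mathbb R=[-b,b]$. Let $\omega$ be its harmonic measure at a fixed point. Call $D$ *admissible* if there is a nonempty compact set $K\subset\overline D\cap\mathbb H$ such that, with
$$\|u\|=\max_K|u|+\max_{[0,b]}|\operatorname{Re}u|,$$
every $u\in\mathcal U$ satisfies

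(i) $\int_{\partial D}(\operatorname{Re}u)^2d\omega\le c\|u\|^2$;

(ii) $|u|\le c\|u\|$ on a fixed neighbourhood of $K$.

Since $u$ is real on the imaginary axis, (i) implies $|u|\le c\|u\|$ on each compact subset of $D$.

**Lemma 3.** *If $D_1$ and $D_2$ are admissible, $\overline D_1\cap\mathbb H\subset D_2$ and $b_1<b_2$, then the scheme is not alias-free for $\mathbb S_{b_2}$.*

**Proof.** Suppose that it is. By the Hahn–Banach and Riesz theorems, $\operatorname{Re}\mathcal U$ is then dense in the real space $C[0,b_2]$.

Let $\mathcal E$ be the closure of the set of pairs $(u|_{K_2},\operatorname{Re}u|_{[0,b_2]})$ in $C(K_2)\times C[0,b_2]$. Let $S$ and $T$ be the two coordinate maps, so that $\|\xi\|=\|S\xi\|+\|T\xi\|$. By (ii) and Montel's theorem, $S$ is compact. Thus every bounded sequence whose image under $T$ converges has a convergent subsequence. It follows that $T$ has closed range (this is the argument of Peetre's lemma [9]). Hence $T$ is onto.

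By (i), each $\xi\in\mathcal E$ defines an analytic function $u_\xi$ on $D_2$, depending linearly on $\xi$. Its real part is the Poisson integral of an $L^2(\omega)$ function that equals $T\xi$ on $[0,b_2]$. So $u_\xi=0$ implies $T\xi=0$. Consequently the space
$$\{u_\xi:\ T\xi=0\text{ on }[0,b_1]\}$$
is infinite dimensional.

On the other hand, passing to the limit in (ii) for $D_1$ shows that the members of this space satisfy $|u_\xi|\le c\max_{K_1}|u_\xi|$ on a fixed neighbourhood of $K_1$. By Montel's theorem, its unit ball in the norm $\max_{K_1}|\cdot|$ is precompact. The space is therefore finite dimensional, a contradiction. ∎

**Proof of Theorem 2.** Here $u=P(G)+Q(G)\varphi_1$, and the moment condition makes $G$ and $\varphi_1$ analytic across the real axis.

Suppose first that $G(\lambda)=1$ for some real $\lambda\neq0$. The three spectra $\delta_{j\lambda}+\delta_{-j\lambda}$, $j=0,1,2$, then have covariance sequences of period two. A nontrivial linear combination of them satisfies (II.1). We may therefore assume that there is no such $\lambda$.

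*Step 1: the domains.* Let $\zeta$ be the branch of $G^{-1}$ that maps $(0,1)$ onto the positive imaginary axis. It is analytic near $(0,1)$, since $G'(iy)\ne0$ for $y\ge0$.

There are infinitely many integers $j>3$ with $jm_1/L\notin\mathbb Z$. Fix one. By (A.2), for small $w>0$ there is an analytic solution $\gamma(w)$ of $G(\gamma(w))=w$ such that, as $w\to0$,
$$\gamma-\zeta\to\frac{2\pi j}L,\qquad\frac{\gamma'}{\zeta'}\to1,\qquad\frac{\varphi_1(\gamma)}{\varphi_1(\zeta)}\to e^{2\pi ijm_1/L}\ne1.\tag{A.3}$$
Extend $\gamma$ as a continuous solution in $\mathbb H$ to a maximal interval $(0,w^*)$, choosing any continuation at critical points of $G$.

The limit set of $\gamma$ at $w^*$, taken in the Riemann sphere, is connected. Its finite points belong to the discrete set $G^{-1}(w^*)$, so it is a single point. By Lindelöf's theorem, a bounded analytic function on $\mathbb H$ cannot have different limits along two curves tending to $\infty$. Since $G(iy)\to0$, the point is not $\infty$. By maximality, it is a real number $b$.

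The curve, including its endpoint, avoids the imaginary axis. Otherwise local invertibility of $G$ along that axis would force $\gamma=\zeta$. Thus $b>0$ and $w^*=G(b)<1$.

Let $D$ be the part of the region between $\gamma$ and its mirror image in which $0<\operatorname{Im}z<Y$. For large $Y$, (A.3) shows that $D$ is a Jordan domain containing $K_0$ and $\zeta(w^*)$.

Curves belonging to different $j$ are disjoint, endpoints included. Otherwise they would enclose a region on whose boundary the bounded harmonic function $\operatorname{Im}G$ vanishes. By increasing $j$ and then $Y$, we therefore obtain domains nested as in Lemma 3. It remains to show that $D$ is admissible.

*Step 2: property (i).* The function $\beta(z)=\varphi_1(z)-\varphi_1(\zeta(G(z)))$ is analytic near $\gamma\cup\{b\}$. By (A.3), it is not identically zero. On this neighbourhood,
$$u(z)=u(\zeta(G(z)))+\beta(z)\,Q(G(z)).\tag{A.4}$$
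Since $G-w^*$ has a zero of finite order at $b$, the curve $\gamma$ has a tangent there. Hence $\beta/|\beta|$ has a limit $e^{i\alpha}$ at $b$ along $\gamma$. Choose a positive multiple $M$ of $4$ with $\cos M\alpha>1/2$. Then $\operatorname{Re}\beta^M\ge|\beta|^M/2$ on a short terminal arc $\gamma^*$ of $\gamma$.

Let $K$ be the union of $K_0$, the segment $[\zeta(w^*),iY]$, and the closure of what remains of $\partial D$ after deleting $[-b,b]$, $\gamma^*$ and the mirror image of $\gamma^*$. At each point of $\partial D$ we can write
$$u=v+e,\qquad|e|\le\|u\|,\qquad\operatorname{Re}v^M\ge|v|^M/2 .$$
Indeed, take $v=0$ on $K$ and $v=i\operatorname{Im}u$ on $[-b,b]$. On $\gamma^*$ take $v=\beta Q(G)$, noting that $Q(G)$ is real there. The mirror arc follows by symmetry.

Treating separately the cases where $|v|/\|u\|$ is large and where it is bounded, we obtain
$$|u|^M\le H:=4\operatorname{Re}u^M+c\|u\|^M$$
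on $\partial D$. This extends to $D$, because $|u|^M$ is subharmonic and $H$ is harmonic. Since $H\le c\|u\|^M$ on $K_0$, integration against harmonic measure gives (i).

*Step 3: property (ii).* Near points of $K\cap D$, the bound follows from (i). Near points where $|G|<\rho$, which include the top of $D$, it follows from Lemma 2. By symmetry and compactness, it remains to treat a neighbourhood of a point $\gamma(w_1)$ with $\rho\le w_1<w^*$. Note that $\zeta(w_1)\in D$.

In a local coordinate $s$ at this point, $G=w_1+s^m$, and $\gamma$ consists of two rays on which $s^m$ is real. So $D$ contains a sector that $G$ maps conformally onto an upper or lower half-disc centred at $w_1$. Harnack's inequality for $H\ge0$ gives $|u|\le c\|u\|\,|\operatorname{Im}w|^{-1}$ on a smaller half-disc, where $w=G(z)$.

The function $\beta$ vanishes to at most finite order at $\gamma(w_1)$, and $Q$ has real coefficients. Hence (A.4) gives, for some fixed $\delta>0$ and integer $n$,
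$$|Q(w)|\le c\|u\|\,|\operatorname{Im}w|^{-n}\qquad\text{for }|w-w_1|\le\delta .$$
On the circle $|w-w_1|=\delta$ we have $|(w-w_1)^2-\delta^2|=2\delta|\operatorname{Im}w|$. The maximum principle, applied to $((w-w_1)^2-\delta^2)^nQ(w)$, gives $|Q|\le c\|u\|$ for $|w-w_1|\le\delta/2$. Now (A.4) bounds $u$ on a full neighbourhood of $\gamma(w_1)$. Thus $D$ is admissible, and Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** The law $F$ of $t_k-t_0$ has no atoms. The measures $e^{-yt}F(dt)$, $y\ge0$, form a totally bounded set in total variation. By Wiener's theorem, the Fourier transform of each has mean square zero at infinity. Hence, for any fixed large $Y$, there are arbitrarily large $b$ with
$$\sup_{y\ge0}|G(b+iy)|\le\rho .$$

For such a $b$, let $D=(-b,b)\times(0,Y)$ and $K=K_0\subset D$. By Lemma 2, $|\operatorname{Re}u|\le c\|u\|$ on all of $\partial D$. This gives (i), and hence (ii). Repeat the construction with larger $Y$ and $b$, and apply Lemma 3. ∎

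**Proof of Theorem 4.** Put $h=d+\epsilon/2$, $\delta=\epsilon/6$ and $\kappa=\pi/(4h)$. The uniform law on $[h-\delta,h+\delta]$ has characteristic function
$$f(\lambda)=e^{ih\lambda}\,\frac{\sin\delta\lambda}{\delta\lambda}.$$
Since $2\kappa\delta<\pi/6$, we have $|f(\lambda)|\le c_0:=|f(2\kappa)|<|f(\kappa)|$ for $|\lambda|\ge2\kappa$. Choose numbers
$$c_0/|f(\kappa)|<\rho_1<\rho_2<\dots<1 .$$

Take the following independent objects:

- a two-sided random walk $S_n$ with this step law and $S_0=0$;
- an angle $\Theta$, uniform on $[0,2\pi)$;
- for each $l\ge1$, a stationary symmetric Markov chain $\xi^{(l)}_n\in\{\pm1\}$ with correlations $(-\rho_l)^{|n|}$;
- independent variables $V_n$ with density $2(1-v)$ on $[0,1]$.

Given these, let $s_n\in\{\pm1\}$ be conditionally independent with means
$$Z_n=\sum_{l\ge1}2^{-l}\xi_n^{(l)}\cos\big(l(\Theta+\kappa S_n)\big),$$
and set $t_n=S_n+\delta s_nV_n$.

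The spacings lie in $[d,d+\epsilon]$, and the $V_n$ make their law absolutely continuous. The pairs $(\Theta+\kappa S_n\bmod2\pi,\ S_{n+1}-S_n)$ form a mixing stationary chain. The spacing sequence is thus a factor of a product of mixing stationary processes, and is ergodic.

Let $g_c(\lambda)=E\cos(\lambda\delta V_0)$ and
$$g_s(\lambda)=E\sin(\lambda\delta V_0)=\frac{2(\lambda\delta-\sin\lambda\delta)}{(\lambda\delta)^2}.$$
Note that $g_s(\lambda)\neq0$ for $\lambda\ne0$. Given $S$, the $Z_n$ have mean zero, and
$$E[Z_0Z_n\mid S]=\tfrac12\sum_l4^{-l}(-\rho_l)^n\cos(l\kappa S_n).$$
Therefore, for $n\ge1$,
$$\varphi_n(\lambda)=g_c(\lambda)^2f(\lambda)^n+g_s(\lambda)^2\sum_{l\ge1}\sum_\pm4^{-l-1}\big(-\rho_lf(\lambda\pm l\kappa)\big)^n.$$

Suppose that $\nu\ne0$ satisfies (II.1), and let $\lambda_0=\max\operatorname{supp}\nu>0$. Let $\sigma$ be the image of $g_c^2\nu$ under $f$, plus the images of $4^{-l-1}g_s^2\nu$ under the maps $-\rho_lf(\cdot\pm l\kappa)$. Then $\int w^nd\sigma=0$ for $n\ge1$. Hence $\hat\sigma(w)=\sigma(\mathbb C)/w$ for $|w|>1$.

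Choose $j$ so that $a=j\kappa-\lambda_0\in(0,\kappa]$, and put $w_0=-\rho_jf(-a)$. Then $|w_0|>c_0$ and $\arg w_0\in[3\pi/4,\pi)$. For small $\eta>0$, consider
$$\Sigma=\{w:\ |w|>|w_0|-\eta,\ \ |\arg w-\arg w_0|<\eta\}.$$
The function $f$ takes no value in $\Sigma$, since $|f|>c_0$ implies $|\arg f|<\pi/2$. A point $-\rho_lf(v)$ lies in $\Sigma$ only if $|v+a|<\eta/h$ and $l\ge j$. For $l\ge j$ and $|\lambda|\le\lambda_0$, however,
$$\lambda+l\kappa\ge a,\qquad\lambda-l\kappa\le-a-(l-j)\kappa .$$
So the only contribution to $\sigma$ in $\Sigma$ comes from $-\rho_jf(\lambda-j\kappa)$, with $\lambda\le\lambda_0$ close to $\lambda_0$. This is a smooth arc with strictly increasing argument, ending at $w_0$.

The identity $\hat\sigma(w)=\sigma(\mathbb C)/w$ therefore continues along the ray $\{tw_0:t>1\}$. Apply Lemma 1 to the restriction of $\sigma$ to a small disc about $w_0$. It shows that $g_s^2\nu$ vanishes near $\lambda_0$, which is a contradiction. ∎

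**Proof of Theorem 5.** In both schemes the spacings are ergodic. Hence $E[\hat r_N(n)\mid\tau]\to r(n)$ almost surely. Given $\tau$, the Gaussian fourth moment formula bounds the covariance of the $m$th and $m'$th summands of $\hat r_N(n)$, in absolute value, by
$$2\sup\{C(t)^2:\ |t|\ge(|m-m'|-n)d\}.$$
This tends to zero as $|m-m'|\to\infty$, by the Riemann–Lebesgue lemma. So $\hat r_N(n)\to r(n)$ in probability. The sampled sequence is strictly stationary, and Birkhoff's theorem makes the convergence almost sure.

Since $|\hat r_N(n)|\le\hat r_N(0)$, the value of (IV.1) at $\Psi=\hat r_N(0)\Phi/r(0)$ tends to zero almost surely. The minimum value therefore does too. Every weak limit point of $\hat\Phi_N$ thus belongs to $\mathbb S_B$ and has covariance sequence $R$. By Theorem 1 or Theorem 4, it equals $\Phi$. Weak compactness gives $\hat\Phi_N\to\Phi$ weakly, and the distribution functions converge uniformly because the limit is continuous. ∎
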